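# Approximation algorithms for covering with bundles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edge domination can be viewed as vertex cover in which vertices are sold in pairs. We study the same modification of an arbitrary covering problem: its items are sold in bundles of size at most $k$, at arbitrary prices. Suppose that the original problem has integrality gap at most $\beta$ on every submatrix and for all costs. The obvious bound for the bundled problem is then $k\beta$. We give a randomized polynomial time $O(\beta^2\log k+\beta^3)$-approximation, which extends to generalized partial cover. In particular, bundling costs only $O(\log k)$ for every class of bounded hereditary gap, including balanced and totally unimodular 0/1 matrices. For the special case of covering $k$ such problems simultaneously, we show that the worst integrality gap is $\Theta(\beta\log k)$. Finally, we prove that for fixed large $t$, weighted hyperedge domination in rank $t$ and weighted domination in $t$-interval graphs are NP-hard to approximate within $(1-o(1))\,t\ln t$. This matches the order of the known algorithms.

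**Keywords:** set cover, edge dominating set, partial cover, integrality gap, approximation algorithm

## 1 Introduction

**Covering with bundles.** A covering problem consists of a finite set $X$ of *items* and a family $\mathcal R$ of subsets of $X$, called *demands*. A solution is a set of items that meets every demand. In the *bundle cover* problem we are also given a family of *bundles*, each consisting of at most $k$ items and having a non-negative cost. We seek the cheapest collection of bundles whose union is a solution.

When demands and bundles are pairs, this is the $\{0,1\}$-edge dominating set problem. Splitting each pair and applying a 2-approximation for vertex cover gives a ratio of 4. The integrality gap is in fact $8/3$ [3], and Parekh [15] attained this ratio even for the generalized partial version, where demands may be left uncovered subject to a budget on their penalties.

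The improvement comes from assigning each demand to an endpoint that carries half of its fractional coverage, and then solving an edge cover problem. If demands have at most $r$ items, the same assignment followed by the greedy algorithm [7] gives a ratio of $rH_k$, where $H_k$ is the $k$th harmonic number. This is exponentially better in $k$ than the ratio $rk$ obtained by splitting. The assignment is useless for large demands, however. We ask whether the exponential saving is special to problems like vertex cover, or is shared by all covering problems with a good linear relaxation.

**Hereditary gaps.** The *hereditary gap* of $(X,\mathcal R)$ is the least $\beta\ge1$ with the following property.

> **(G)** For all $c,z\in\mathbb R_+^X$, some $N\subseteq \operatorname{supp}z$ with $c(N)\le\beta\,c\cdot z$ meets every demand $R$ that has $z(R)\ge1$.

Equivalently, $\beta$ is the largest integrality gap over all submatrices of the incidence matrix and all costs. It equals 1 for balanced matrices [2], and hence for totally unimodular 0/1 matrices. It is at most $r$ when demands have size at most $r$, and it is bounded for many geometric problems [4, 17].

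Chekuri and Inamdar [5] obtained a logarithmic dependence on the bundle size for unions of pseudo-disks. They gave an $O(t\log t)$-approximation for weighted domination in $t$-pseudo-disk graphs, which include $t$-interval graphs. The hardness they observed is $t-1-\varepsilon$, or $t-\varepsilon$ under the Unique Games Conjecture. The geometric technique, quasi-uniform sampling [4, 17], requires that every restriction have few distinct small demands. This already fails for bipartite vertex cover, where $\beta=1$. We know of no earlier bound better than $k\beta$ that assumes only (G).

**Our results.** Throughout, $k\ge2$. Our main result, Theorem 4, is a randomized $O(\beta^2\log k+\beta^3)$-approximation for bundle cover, where $\beta$ is the hereditary gap of the underlying problem. The guarantee is relative to the natural relaxation. The algorithm needs to know only which bundles cover which demands. Corollary 5 extends it to generalized partial cover.

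One special case asks for a single set of items that solves $k$ covering problems, each of hereditary gap at most $\beta$. Here Theorem 8 gives the bound $O(\beta\log k)$, which is tight in both parameters.

Theorem 10 shows that the two losses also multiply computationally. For demands of size at most $r$, where $r\ge3$, and for large $k$, bundle cover is NP-hard to approximate within $(r-2)(\ln k-O(\ln\ln k))$. This closes the logarithmic gap left in [5].

## 2 Bundle cover

Let $\mathcal B$ be the family of bundles. For a demand $R$, let $\hat R$ be the set of bundles that meet it. Bundles of cost zero may be bought at the outset, so we take costs to be positive. The relaxation is

$$\begin{aligned}
\text{Minimize}\quad&\sum_{B\in\mathcal B}c_Bx_B&&(BC)\\
\text{subject to}\quad&x(\hat R)\ge1&&\forall R\in\mathcal R\\
&x_B\ge0&&\forall B\in\mathcal B.
\end{aligned}$$

**An outline of our method.** Call a covering problem with costs *$h$-thin* if every set $S$ of items has a subset of cost at most $c(S)/16$ that meets all demands having more than $h$ items in $S$. Taking $z=1/h$ on $S$ in (G) shows that a problem of hereditary gap $\gamma$ is $\lceil16\gamma\rceil$-thin.

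In this section we round the relaxation of any $h$-thin problem with a loss of $O(h)$. The main work, done in Section 3, is to show that bundle cover is $h$-thin for an $h$ that is logarithmic in $k$. Here the bundles play the role of items, and the sets $\hat R$ play the role of demands.

**A sampling inequality.** Both steps use the lemma below. Pálvölgyi [14] recently combined sampling with a comparison of dual packings across cost scales, in order to bound weighted integrality gaps by a hereditary coloring parameter. The lemma is a tool of the same kind, and we prove the form we need.

Fix a covering problem $(X,\mathcal R)$, positive costs $c$, a vector $p\in[0,1]^X$, and $h>0$. A set $P$ is *live for* $A\subseteq X$ if $p(P)\ge4h$ and $P$ is contained in a demand disjoint from $A$. Define:

- $f(A)$, the minimum of $c\cdot z$ over all $z\ge0$ with $z(P)\ge1$ for every $P$ that is live for $A$;
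- $\kappa(A)$, the minimum cost of a subset of $A$ that meets all demands having more than $h$ items in $A$.

**Lemma 1.** *Let $S$ contain each item $v$ independently with probability $p_v$. For every $\lambda\ge0$,*
$$\frac{3h}{2}\,\mathbb E f(S)\le\lambda\,\mathbb E\kappa(S)+e^{-\lambda}\,c\cdot p .$$

*Proof.* Number the items so that $c_1\ge\dots\ge c_n$. Put $a=3h/2$ and $\xi_v=(\ln4)\mathbf 1[v\in S]-\frac34p_v$. Then
$$\mathbb Ee^{-\xi_v}=e^{3p_v/4}\left(1-\tfrac34p_v\right)\le1.\tag{1}$$
Let $D(A)$ be the polytope of vectors $y\ge0$ that are supported on sets live for $A$ and satisfy $\sum_{P\ni v}y_P\le c_v$ for all $v$. By duality, $f(A)=\max_{y\in D(A)}\sum_Py_P$. The polytope shrinks as $A$ grows.

For $0\le i\le n$, split $S$ into $S_{\le i}$ and $S_{>i}$. For $N\subseteq S_{\le i}$ and $t>0$, define
$$g_i(N)=\lambda c(N)+\max_{y\in D(N\cup S_{>i})}\sum_Py_P\Big(a+\sum_{v\in P,\ v\le i}\xi_v\Big),$$
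$$Z_i(t)=\sum_{N\subseteq S_{\le i}}e^{-g_i(N)/t},\qquad F_i(t)=-t\ln Z_i(t).$$
We have $F_0(t)=af(S)$ and $F_i(t)\le\min_Ng_i(N)$. Moreover, $F_i$ is non-increasing in $t$, by the monotonicity of $\ell_q$ norms.

Let $N^*$ attain $\kappa(S)$. A set $P$ that is live for $N^*$ has at most $h$ items in $S$. Its coefficient in $g_n(N^*)$ is therefore at most $a+h\ln4-3h<0$. Hence
$$F_n(t)\le\lambda\kappa(S).\tag{2}$$

We next compare $F_i$ and $F_{i-1}$ at $t=c_i$. Condition on $S\setminus\{i\}$. For $N\subseteq S_{\le i-1}$, let $\alpha(N)$ be the value that $g_{i-1}(N)$ takes when $i\notin S$. Let $y^N$ be a maximizer in that case, and put $\ell_N=\sum_{P\ni i}y^N_P/c_i\in[0,1]$. Whether or not $i\in S$,
$$g_{i-1}(N)\le\alpha(N)\qquad\text{and}\qquad g_i(N)\ge\alpha(N)+\xi_ic_i\ell_N,$$
where the second inequality holds because $y^N$ is feasible for $g_i(N)$. If $i\in S$, we also have $g_i(N\cup\{i\})=g_{i-1}(N)+\lambda c_i$, since the live sets in question avoid $i$.

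Put $U=\sum_Ne^{-\alpha(N)/c_i}$, so that $U\le Z_{i-1}(c_i)$. Let $\bar\ell$ be the average of the $\ell_N$ with weights $e^{-\alpha(N)/c_i}/U$. Convexity gives $e^{-\xi\ell}\le1+\ell(e^{-\xi}-1)$ for $\ell\in[0,1]$, and so
$$\frac{Z_i(c_i)}{Z_{i-1}(c_i)}\le1+\bar\ell\,(e^{-\xi_i}-1)+e^{-\lambda}\mathbf 1[i\in S].$$
The number $\bar\ell$ does not depend on whether $i\in S$. Using $\ln(1+u)\le u$ and (1), we get
$$\mathbb EF_i(c_i)\ge\mathbb EF_{i-1}(c_i)-e^{-\lambda}p_ic_i .$$
Since $F_{i-1}(c_i)\ge F_{i-1}(c_{i-1})$ for $i\ge2$, these inequalities telescope. Together with (2) they prove the lemma. □

**Algorithm.** The following theorem is proved in the next section.

**Theorem 2.** *Suppose that $(X,\mathcal R)$ has hereditary gap at most $\beta$ and that bundles have size at most $k$. Then for all costs, the bundle cover problem is $h$-thin for some $h=O(\beta^2\log k+\beta^3)$.*

---
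**Algorithm 1** Iterated sampling for bundle cover, with $n=|\mathcal B|$

1: **for** $h=1,\dots,n$ **do**
2: &emsp; set $D_h=\emptyset$
3: &emsp; **repeat** $\lceil\log_{3/2}n\rceil$ times
4: &emsp;&emsp; find an optimal solution $x$ of $(BC)$ for the demands not covered by $D_h$
5: &emsp;&emsp; add each $B$ to $D_h$ independently with probability $\min\{1,4hx_B\}$
6: &emsp; solve $(BC)$ for the remaining demands and add all $B$ with $x_B\ge1/n$
7: **return** the cheapest $D_h$

---

**Analysis.** The running time is polynomial, and line 6 makes every $D_h$ feasible. Write $LP$ for the optimal value of $(BC)$.

**Claim 3.** *If the instance is $h$-thin for an integer $1\le h\le n$, then $\mathbb Ec(D_h)\le(12h+1)LP$.*

*Proof.* Consider one execution of line 5, with probabilities $p$ and sample $S$. Its expected cost is $c\cdot p\le4h\,c\cdot x$. A demand that stays uncovered meets no bundle with $p_B=1$, so it has $p(\hat R)\ge4h$ and is live for $S$. The next relaxation therefore has value at most $f(S)$.

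Thinness gives $\kappa(S)\le c(S)/16$. Lemma 1 with $\lambda=\ln16$ now yields
$$\mathbb Ef(S)\le\frac2{3h}\cdot\frac{1+\ln16}{16}\cdot4h\,c\cdot x\le\frac23\,c\cdot x .$$
The samples thus cost at most $4h\sum_{i\ge0}(2/3)^iLP=12h\,LP$ in expectation. The relaxation in line 6 has expected value at most $LP/n$, and its rounding loses a factor of at most $n$. □

Thinness is preserved when $h$ increases, and every instance is $n$-thin. Theorem 2 and Claim 3 therefore give our main result.

**Theorem 4.** *Suppose that the underlying problem has hereditary gap at most $\beta$ and that bundles have size at most $k$. Then Algorithm 1 returns a bundle cover of expected cost $O(\beta^2\log k+\beta^3)\cdot LP$.*

**Partial cover.** Now give each demand a penalty $\pi_R\ge0$, and require only that the uncovered demands have total penalty at most $\Pi$. We use the reduction of Inamdar and Varadarajan [11] (see also [6]), with pipage rounding [1].

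**Corollary 5.** *Under the assumptions of Theorem 4, generalized partial bundle cover has a randomized $O(\beta^2\log k+\beta^3)$-approximation.*

*Proof.* We may assume that the empty solution is infeasible. As in [15], guess the largest cost $c_{\max}$ in an optimal solution and delete all costlier bundles. Minimize $c\cdot x$ over $x,z\ge0$ subject to $x(\hat R)+z_R\ge1$ and $\sum_R\pi_Rz_R\le\Pi$. The vector $2x$ fractionally covers the demands with $x(\hat R)\ge1/2$, and we cover these by Theorem 4.

For the other demands, put $u_B=\min\{1,2x_B\}$. Each of them satisfies
$$\prod_{B\in\hat R}(1-u_B)\le e^{-2x(\hat R)}\le1-x(\hat R)\le z_R .$$
Thus $\Psi(u)=\sum_R\pi_R\prod_{B\in\hat R}(1-u_B)$, summed over these demands, is at most $\Pi$.

The function $\Psi$ is concave along any line on which one coordinate increases and another decreases. While $u$ has two fractional coordinates, we can therefore make one of them integral without changing $c\cdot u$ or increasing $\Psi$. Rounding up the last fractional coordinate gives a solution of cost at most $2c\cdot x+c_{\max}$, which is at most three times the optimum. □

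## 3 Thinning a family of bundles

We now prove Theorem 2. Fix a family $W$ of bundles with positive costs. In this section $\hat R$ denotes the set of bundles of $W$ that meet $R$. We must find a subfamily of cost at most $c(W)/16$ that meets every $\hat R$ of size greater than $h$.

Delete the items that lie in no bundle of $W$, and give each bundle private copies of its items. A copy belongs to the same demands as its original. Property (G) survives. To see this, add up $z$ over the copies of each item, and represent the item by its cheapest copy in the support of $z$. So we may assume that the bundles partition $X$.

Order $W$ by non-decreasing cost. The *root* of a nonempty $T\subseteq W$ is its first member, and $m(T)$ is the cost of the root. Set
$$j=\lceil2500\beta\rceil,\qquad M=\lceil64k\beta\rceil,\qquad\rho=\frac1{4Mk},\qquad q=\frac{\rho}{2^{13}j^3k},\qquad Q=\frac jq .$$
Note that $\log Q=O(\log(k\beta))$. A demand is *small* if $|\hat R|<M$. A small demand has at most $Mk$ items.

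**Our approach.** Demands that are not small can be handled directly by (G). For a small demand, any $j$ of its items form its entire intersection with a sparse random set of items, with probability at least $(k\beta)^{-O(j)}$. This lets us apply (G) to $j$-subsets of demands, however many items a demand shares with one bundle.

We deduce that every such $j$-subset contains a member of a sparse family. That family then supplies a short list of large pieces, and a random sample meets nearly all of them. The duality between sparse families and measures with small codegrees is familiar from work on expectation thresholds [10].

**A sparse blocking family.** Let $\mathcal J$ consist of all $j$-subsets of the sets $\hat R$ with $R$ small. A family $\mathcal G$ of nonempty subsets of $W$ is *blocking* if every $J\in\mathcal J$ contains a member of $\mathcal G$. Put
$$\Phi(\mathcal G)=\sum_{T\in\mathcal G}Q^{1-|T|}m(T).$$

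**Lemma 6.** *There is a blocking family with $\Phi(\mathcal G)\le c(W)/64$.*

*Proof.* Suppose that $y\in\mathbb R_+^{\mathcal J}$ satisfies
$$\sum_{J\supseteq T}y_J\le q^{|T|-1}m(T)\qquad\text{for all }T\subseteq W\text{ with }|T|\ge2,\tag{3}$$
and write $\sigma=\sum_Jy_J$. We first show that $j\sigma\le c(W)/64$.

For each $J\in\mathcal J$, fix a small demand $R_J$ with $J\subseteq\hat R_J$. Fix also a set $J^*\subseteq R_J$ consisting of one item from each bundle of $J$. For an item $v$ in the bundle $B$, define
$$d_v=\sum_{J:\,v\in J^*}y_J,\qquad w_v=d_v+\frac{c_B}{64k}.$$
Then
$$w(X)\le j\sigma+c(W)/64.\tag{4}$$

Let $Y$ contain each item independently with probability $2\rho$, and let $S$ contain each item of $Y$ independently with probability $1/2$. Given $Y$, apply Lemma 1 to the demands $R\cap Y$, with costs $w$ and with $p\equiv1/2$, $h=j/8$, $\lambda=5$. Property (G) gives $\kappa(S)\le8\beta w(S)/j$. Averaging over $Y$, we obtain
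$$j\,\mathbb Ef(S)\le\frac{16}3\Big(\frac{40\beta}j+e^{-5}\Big)\rho\,w(X)\le\frac{\rho\,w(X)}8 .\tag{5}$$

To bound $f(S)$ from below, let $E_J$ be the event that $R_J\cap Y=J^*$ and $J^*\cap S=\emptyset$. Then
$$\Pr[E_J]\ge\rho^j(1-2\rho)^{Mk}\ge\rho^j/2 .$$
When $E_J$ occurs, $J^*$ is live for $S$, and we give it the weight $\rho^{1-j}y_J$. The expected total weight is at least $\rho\sigma/2$.

The set $I=Y\setminus S$ contains each item independently with probability $\rho$. The total weight of the sets through $v$ is at most
$$L_v=\sum_{J:\,v\in J^*}\rho^{1-j}y_J\,\mathbf 1[J^*\subseteq I].$$
This is zero unless $v\in I$, and its conditional mean given $v\in I$ is $d_v\le w_v$. Two of its terms are conditionally independent if their sets share only $v$. Let $B$ be the bundle of $v$. Grouping the other pairs by their intersection and using (3), we find
$$\begin{aligned}
\operatorname{Var}(L_v\mid v\in I)&\le\sum_{\substack{J,K:\ v\in J^*\cap K^*\\|J^*\cap K^*|\ge2}}y_Jy_K\,\rho^{1-|J^*\cap K^*|}\\
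&\le d_vc_B\sum_{i\ge1}\binom{j-1}{i}\Big(\frac q\rho\Big)^i\le d_vc_B\,\frac{2jq}\rho\le\frac{w_v^2}{64j^2}.
\end{aligned}$$
The last step uses $c_B\le64kw_v$. It follows that $\mathbb E(L_v-w_v)^+\le\rho w_v/(8j)$.

Removing a total weight of at most $\sum_v(L_v-w_v)^+$ leaves a feasible solution of the dual of the program that defines $f(S)$. Therefore
$$j\,\mathbb Ef(S)\ge\frac{\rho j\sigma}2-\frac{\rho\,w(X)}8 .$$
With (5) this gives $j\sigma\le w(X)/2$, and (4) then gives $j\sigma\le c(W)/64$.

By linear programming duality there is a function $g\ge0$ on the sets of size at least two such that
$$\sum_{T\subseteq J}g(T)\ge1\quad\forall J\in\mathcal J,\qquad\sum_Tg(T)\,q^{|T|-1}m(T)\le\frac{c(W)}{64j}.$$
Let $\mathcal G=\{T:g(T)\ge j^{-|T|}\}$. This family is blocking because $\sum_{i\ge2}\binom jij^{-i}\le e-2<1$. Its members satisfy $Q^{1-|T|}\le j\,g(T)\,q^{|T|-1}$, which gives the bound on $\Phi$. □

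**Large pieces.** Fix a blocking family $\mathcal G$ that minimizes $\Phi$. Its members have size at most $j$. For every nonempty $A\subseteq W$ and every $i\ge1$,
$$\#\{T\in\mathcal G:\ T\supseteq A,\ |T\setminus A|=i,\ T\text{ has the same root as }A\}\le Q^i.\tag{6}$$
Otherwise, replacing these members by $A$ would give a blocking family with smaller $\Phi$.

Let $N_1=\{B:\{B\}\in\mathcal G\}$. By Lemma 6, $c(N_1)\le c(W)/64$. Put
$$\Lambda=(j2^{j+1}Q^2)^j\,(k2^jQ+1)^{4\beta}.$$

**Lemma 7.** *For each $u\in W$ there is a family $\mathcal P_u$ of at most $\Lambda$ subsets of $W$, all containing $u$, with the following property. If $R$ is small and $\hat R$ is nonempty and disjoint from $N_1$, then $\hat R$ contains a set of size at least $|\hat R|/j$ that belongs to some $\mathcal P_u$.*

*Proof.* Starting from $C=\{u\}$, allow the following step: choose $T\in\mathcal G$ with root $u$ and a bundle $v\in T\setminus C$, and add $T\setminus\{v\}$ to $C$. Let $\mathcal C_u$ consist of the sets of size at most $j$ that can be reached in this way.

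A step that adds $i\ge1$ bundles is specified by $T\cap C$, then $T$, then $v$. By (6) there are at most $2^jQ^{i+1}j\le(j2^jQ^2)^i$ such steps from any $C$. Summing over the possible sequences of increments gives $|\mathcal C_u|\le(j2^{j+1}Q^2)^j$.

For $C\in\mathcal C_u$, let $\Gamma(C)$ consist of $u$ and all $v\notin C$ such that $A\cup\{v\}$ is a member of $\mathcal G$ with root $u$ for some $A\subseteq C$. By (6), $|\Gamma(C)|\le2^jQ$. Let $\mathcal P_u$ consist of the sets $\hat R\cap\Gamma(C)$ with $C\in\mathcal C_u$ and $u\in\hat R$.

To count these sets, suppose that the demands shatter a set of $d$ items. Apply (G) with unit costs and $z=1/\lceil d/2\rceil$ on that set. Meeting all its subsets of size $\lceil d/2\rceil$ takes more than $d/2$ items, so $d<4\beta$. The set $\hat R\cap\Gamma(C)$ is determined by the intersection of $R$ with a fixed set of at most $k2^jQ$ items. By the Sauer–Shelah lemma it takes at most $(k2^jQ+1)^{4\beta}$ values. Hence $|\mathcal P_u|\le\Lambda$.

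Now let $R$ be as in the statement. Scan $\hat R$ in order, and keep a bundle unless it completes a member of $\mathcal G$ together with bundles already kept. Since $\mathcal G$ is blocking, fewer than $j$ bundles are kept. Each rejected bundle $v$ has a witness $T_v\in\mathcal G$ whose other members were kept earlier. Since $v\notin N_1$, the root of $T_v$ is a kept bundle.

Assign each rejected $v$ to the root of $T_v$, and each kept bundle to itself. Some kept $u$ receives at least $|\hat R|/j$ bundles. Let $C$ be the union of $\{u\}$ and the sets $T_v\setminus\{v\}$, over the rejected $v$ assigned to $u$. This set consists of kept bundles, so $C\in\mathcal C_u$. All bundles assigned to $u$ lie in $\hat R\cap\Gamma(C)$. □

*Proof of Theorem 2.* Let $h=64j\ln(64\Lambda)$. Since $\ln\Lambda=O(\beta^2+\beta\log k)$, we have $h=O(\beta^2\log k+\beta^3)$. We add three more families to $N_1$.

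1. Give each item the cost of its bundle and apply (G) with $z\equiv1/M$. The bundles containing the chosen items form a family $N_2$. It covers every demand that is not small, and $c(N_2)\le\beta k\,c(W)/M\le c(W)/64$.

2. Let $N_3$ contain each bundle independently with probability $1/64$.

3. Put $u$ in $N_4$ if $N_3$ misses some member of $\mathcal P_u$ of size at least $h/j$. This happens with probability at most $\Lambda e^{-h/(64j)}=1/64$.

Consider a demand with $|\hat R|>h$ that is not covered by $N_1\cup N_2$. By Lemma 7, $\hat R$ contains a set $P\in\mathcal P_u$ with $|P|\ge h/j$. Either $N_3$ meets $P$ or $u\in N_4$, and in both cases the demand is covered. The four families have expected total cost at most $c(W)/16$, so some outcome is as required. □

## 4 Simultaneous cover

Suppose that one set of items must solve $k$ covering problems $(X,\mathcal R_1),\dots,(X,\mathcal R_k)$. This is a case of bundle cover: place the problems on disjoint copies of $X$, and bundle the $k$ copies of each item. Within each problem the items are now sampled independently, which permits a sharper bound.

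**Theorem 8.** *If each $(X,\mathcal R_i)$ has hereditary gap at most $\beta$, then $(X,\mathcal R_1\cup\dots\cup\mathcal R_k)$ has hereditary gap $O(\beta\log k)$. Algorithm 1 attains this ratio in expectation, up to a constant factor.*

*Proof.* Fix $c$ and $z$ as in (G). Restrict attention to the support of $z$ and to the demands with $z(R)\ge1$. Put $h=320\beta$ and $p_v=\min\{1,16hz_v\}$, and let $S$ be sampled according to $p$.

Fix $i$. A *rule* assigns to each outcome $S$ a set $K(S)\subseteq X$ such that
$$p(R\setminus K(S))<4h\qquad\text{for all }R\in\mathcal R_i\text{ disjoint from }S.\tag{7}$$
Given positive costs $w$, let $z'$ attain $f(S)$ for $\mathcal R_i$ and these costs, and put $K(S)=\{v:z'_v\ge p_v/(8h)\}$. This is a rule. Indeed, if (7) failed, there would be a live set $P\subseteq R\setminus K(S)$ with $4h\le p(P)\le8h$, and it would have $z'(P)<1$. Lemma 1 with $\lambda=5$, together with (G), gives
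$$\mathbb E\sum_{v\in K(S)}w_vp_v\le8h\,\mathbb Ef(S)\le\frac{16}3\Big(\frac{5\beta}h+e^{-5}\Big)w\cdot p\le\frac{w\cdot p}8 .$$
The set of rules is finite and does not depend on $w$. By the minimax theorem, some random rule has $\Pr[v\in K(S)]\le1/8$ for every $v$.

Take $\ell=2\lceil\log_2k\rceil$ independent samples, shared by all $k$ problems, and buy them. For problem $i$, apply an independent copy of its random rule to each sample. Let $K_i$ be the set of items that lie in at least half of the $\ell$ resulting sets. Then
$$\Pr[v\in K_i]\le2^\ell8^{-\ell/2}\le1/k .$$

Suppose that $R\in\mathcal R_i$ is missed by all the samples. Summing (7) gives $p(R\setminus K_i)<8h$. Since $p=16hz$ on such a demand, $z(R\cap K_i)\ge1/2$. We may therefore apply (G) to $2z$ restricted to $K_i$, which covers these demands at expected cost at most $2\beta\,c\cdot z/k$.

The total expected cost is at most $(16h\ell+2\beta)\,c\cdot z=O(\beta\log k)\,c\cdot z$. The union is thus $O(\beta\log k)$-thin, and Claim 3 applies. □

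The matching lower bound uses a standard random instance.

**Lemma 9.** *For every large $k$ there are integers $D,L$ and a family of $DL$ bundles on $k$ items such that each item lies in exactly $D$ bundles, and covering all items takes at least $g_kL$ bundles, where $g_k=\ln k-O(\ln\ln k)$.*

*Proof.* Let $L=\lceil\ln k\rceil$ and $D=L^2$. Place each item in a uniformly random set of $D$ of the $L^3$ bundles. Put $s=\lfloor(L-2)(\ln k-3\ln L)\rfloor\le L^2$. A fixed family of $s$ bundles misses a given item with probability at least
$$\Big(1-\frac{D}{L^3-s}\Big)^s\ge e^{-s/(L-2)}\ge\frac{L^3}k .$$
So it covers all items with probability at most $e^{-L^3}$. There are at most $2^{L^3}$ families, so with positive probability every cover has at least $s+1$ bundles. □

Take $n$ copies of this instance, and let the ground set consist of all their bundles, at unit cost. For each of the $k$ original items $v$, form a problem whose demands say: among any $r$ copies, at least one covers $v$. This problem has hereditary gap at most $r$, since we can cover $v$ by a cheapest available bundle in each copy where its fractional coverage is at least $1/r$.

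The union of the $k$ problems has a fractional solution of cost $nL/r$. An integral solution must cover all items in at least $n-k(r-1)$ copies. As $n$ grows, the resulting lower bound on the gap tends to $rg_k$. Taking $r=\lfloor\beta\rfloor$ shows that Theorem 8 is tight up to a constant factor.

## 5 Hyperedge dominating set

We now turn the product of the two losses into NP-hardness. The idea of building a reduction from a fractional solution has precedents in [13]. For demands of size one, Trevisan [16] proved hardness $\ln k-O(\ln\ln k)$.

We use the hypergraph vertex cover reduction of Dinur, Guruswami, Khot and Regev [8], which has the following form. Fix $r\ge3$ and a small $\varepsilon>0$, and put $p=1-\frac1{r-1}-\varepsilon$. The reduction produces variables $x$, label sets $\Sigma_x$ of bounded size, and weights $w_x$ that sum to one. It also produces a hypergraph with edges of size at most $r$. The vertices are the pairs $(x,A)$ with $A\subseteq\Sigma_x$, and $(x,A)$ has weight $w_xp^{|A|}(1-p)^{|\Sigma_x\setminus A|}$. It is NP-hard to distinguish the following cases.

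- **Yes:** there are labels $a_x\in\Sigma_x$ such that $\{(x,A):a_x\in A\}$ is independent.
- **No:** every independent set has weight at most $\varepsilon$.

**Theorem 10.** *For every fixed $r\ge3$ and fixed large $k$, bundle cover with demands of size at most $r$ and bundles of size at most $k$ is NP-hard to approximate within $(r-2)(\ln k-O(\ln\ln k))$.*

*Proof.* Start with the instance of Lemma 9. Choose a rational $\tau$ such that $p=(1-\tau)^D$ is slightly below $1-\frac1{r-1}$. This defines $\varepsilon$, which can be made arbitrarily small. Since $\ln\frac{r-1}{r-2}<\frac1{r-2}$, we may assume that
$$D\tau\le\ln(1/p)\le\frac1{r-2}.$$
Let $\mu$ be the distribution that selects each bundle independently with probability $\tau$. Under $\mu$, each item is uncovered with probability $p$.

For each variable $x$ and each tuple $\omega=(\omega_a)_{a\in\Sigma_x}$ of families of bundles, create a copy of the instance. Give the copy the weight $w_x\prod_a\mu(\omega_a)$, and let each of its bundles cost that weight. The weights of the copies sum to one. Map the item $v$ of this copy to the vertex
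$$\big(x,\ \{a\in\Sigma_x:\omega_a\text{ does not cover }v\}\big).$$
For each fixed $v$, this map carries the weights of the copies to the vertex weights of the hypergraph. For each edge, and each choice of one preimage for each of its vertices, create a demand consisting of the chosen items. The construction has polynomial size.

In the Yes case, buy $\omega_{a_x}$ in the copy $(x,\omega)$. The uncovered items map into an independent set, so every demand is met. The cost is $DL\tau\le L/(r-2)$.

In the No case, consider any feasible solution. The images of its uncovered items form an independent set, which has weight at most $\varepsilon$. So for each of the $k$ original items, the copies in which it is uncovered have weight at most $\varepsilon$. Copies of total weight at least $1-k\varepsilon$ are therefore fully covered, and the solution costs at least $(1-k\varepsilon)g_kL$. Taking $\varepsilon$ small completes the proof. □

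In the weighted *hyperedge dominating set* problem, we seek a cheapest family of hyperedges whose union meets every hyperedge. When hyperedges have size at most $t$, the assignment argument from the introduction gives a $tH_t$-approximation; compare [9]. This ratio is asymptotically optimal.

**Corollary 11.** *For fixed large $t$, weighted hyperedge dominating set in rank $t$ and weighted dominating set in $t$-interval graphs are NP-hard to approximate within $(1-o(1))\,t\ln t$.*

*Proof.* Apply Theorem 10 with $r=t$ and $k=t-1$. Add one new item $*$ to all bundles, and add the hyperedge $\{*\}$ at cost zero. This hyperedge dominates all bundles. Make each demand a hyperedge that costs more than all the bundles together. The optimum is unchanged, which proves the first statement.

Now represent the items by disjoint intervals on a line. Each hyperedge becomes a union of at most $t$ intervals, and hyperedge domination becomes domination in their intersection graph. □

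## 6 Conclusion

The saving that takes edge domination from 4 to $8/3$ is the first instance of a general phenomenon. Whenever a covering problem has bounded hereditary gap, selling its items in bundles of size $k$ costs only a logarithmic factor, for both full and partial cover.

We have not determined the dependence on $\beta$ for general bundles. For large $k$, the worst gap lies between $\Omega(\beta\log k)$ and $O(\beta^2\log k)$. We expect the lower bound to be correct, as it is for simultaneous cover. It would also be useful to derandomize Algorithm 1, and to learn whether a logarithmic loss is possible for Lagrangian multiplier preserving algorithms in the sense of [12] by purely combinatorial means.
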